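# Sparsity limits for nonparametric strong faithfulness in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonPC algorithm of Chakraborty and Shojaie learns a directed acyclic graph (DAG) on $p$ variables from $n$ observations using conditional distance covariance. Its guarantee lets the maximum degree grow polynomially in $n$. It also assumes that every d-connection, up to the conditioning order reached by the algorithm, has strength at least of order $n^{-v}$ for some $v<1/4$. We ask whether any distribution meets this assumption on the random DAGs of their simulations. When the mean degree is $(\log p)^\theta$ with $0\le\theta<1$, we prove that the largest attainable strength is $p^{-\theta/(1-\theta)+o(1)}$. For $p=n^r$, the assumption can therefore hold exactly when $\theta<1/(1+4r)$. If conditional densities or numbers of levels are polynomially bounded, the critical mean degree drops to $\log\log p$. Gaussian and Gaussian copula distributions also fail above this point. Passing it with discrete variables takes a number of levels that is doubly exponential in the mean degree.

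## 1 Introduction

Constraint-based methods such as the PC and FCI algorithms (Spirtes et al., 2000) recover a causal graph from conditional independence tests. Their consistency in high dimensions is usually proved under strong faithfulness, which asks every dependence allowed by the graph to exceed a threshold (Zhang and Spirtes, 2003). Dependence is measured by partial correlation in Gaussian models (Kalisch and Bühlmann, 2007; Colombo et al., 2012) and in Gaussian copula models (Harris and Drton, 2013).

Chakraborty and Shojaie (2021) measure it instead by conditional distance covariance (CdCov), and obtain the nonPC and nonFCI algorithms. Their conditions impose no parametric form. The dimension may be any power of the sample size $n$, and the maximum degree may be of order $n^{1-b}$ for any $b>0$.

Ordinary faithfulness is typical in both discrete and nonparametric models (Meek, 1995; Boeken et al., 2024), but these results give no threshold. Zhang and Spirtes (2003) noted that every DAG carries a strongly faithful Gaussian distribution for some positive threshold. The closest work to ours is Uhler et al. (2013), who showed that strongly faithful Gaussian parameters can occupy a very small volume. A set of small volume need not be empty, and their bounds do not concern non-Gaussian distributions. Chaudhuri and Richardson (2003) and Drton et al. (2024) compared individual partial correlations within a Gaussian model.

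This work asks how dense a typical DAG can be before *no* distribution satisfies the conditions of Chakraborty and Shojaie. We use the random DAGs of their numerical studies, with mean degree $d$, and find two limits.

* Over all distributions with their tail condition, each conditioning variable costs a factor of about $d$. This gives the exact exponent of the best threshold. In particular, $p\ge n$ requires a mean degree below $(\log p)^{1/5}$.
* Over distributions with moderately bounded densities or numbers of levels, each conditioning variable costs a factor $e^{\Theta(d)}$. The critical mean degree is then of order $\log\log p$.

To our knowledge, the best threshold at the conditioning order of the PC algorithm has not been determined before for this model.

Section 2 collects the background. Section 3.1 treats general distributions and Section 3.2 treats regular ones. Proofs are in Section 4, and Section 5 discusses the scope of the results.

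## 2 Background

### 2.1 Preliminaries on graphical modeling

Let $\mathcal G$ be a DAG on $V=\{1,\dots,p\}$. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{an}(S)$ for the ancestors of $S$, including $S$. An interior vertex of a path or walk is a *collider* if both adjacent edges point to it. A path is *open* given $S$ if its colliders lie in $\mathrm{an}(S)$ and its other vertices lie outside $S$. A triple $(a,b,S)$ with distinct $a,b\notin S$ is *d-connected* if an open path joins $a$ and $b$.

A distribution is *Markov* to $\mathcal G$ if it factorizes into the conditional laws of $X_v$ given $X_{\mathrm{pa}(v)}$. We use three standard facts (Lauritzen, 1996). First, d-separation implies conditional independence. Second, sets with pairwise disjoint ancestors are mutually independent. Third, restriction to an ancestral set preserves both the Markov property and d-separation. A Markov distribution is *faithful* if every d-connected triple is dependent.

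The *random DAG* with mean degree $d$ contains each edge $a\to b$, $a<b$, independently with probability $s=d/p$. This is the graph in Example 4.1 of Chakraborty and Shojaie (2021). We write "w.h.p." for "with probability tending to one as $p\to\infty$". The symbol $\lesssim$ hides a constant factor, and $p^{-\omega(1)}$ denotes a quantity smaller than every fixed power of $1/p$.

Let $q$ be the maximum degree, and let $m_p$ be the size of the largest conditioning set in the oracle adjacency search. Then $m_p\in\{q-1,q\}$ (Kalisch and Bühlmann, 2007, Proposition 1).

The FCI algorithm also uses possible-D-SEP sets. Without latent or selection variables, the set for $a$ consists of the vertices reached from $a$ by paths whose consecutive triples are all v-structures or triangles. Let $q'$ be the largest size of such a set.

### 2.2 Conditional distance covariance and strong faithfulness

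CdCov (Wang et al., 2015) is the distance covariance (Székely et al., 2007) of a conditional distribution. The population quantity tested by nonPC is $\rho^*_{ab|S}=\mathbb E\,\mathrm{CdCov}^2(X_a,X_b\mid X_S)$. For real variables, Plancherel's theorem gives

$$
\rho^*_{ab|S}=4\iint \mathbb E\Big[\mathrm{Cov}\big(\mathbf 1\{X_a\le x\},\mathbf 1\{X_b\le y\}\mid X_S\big)^2\Big]\,dx\,dy. \tag{2.1}
$$

Condition (A1) of Chakraborty and Shojaie bounds an exponential moment of $X_a^2$, uniformly in $a$ and $p$. After all variables are multiplied by one constant, it becomes

$$
\mathbb E\exp(X_a^2)\le 3\qquad\text{for all }a. \tag{2.2}
$$

This rescaling changes $\rho^*$ only by a constant factor. Let $\mathcal P(\mathcal G)$ be the set of distributions that are Markov to $\mathcal G$ and satisfy (2.2).

**Definition 2.1.** The *margin* of $P$ at order $m$, and the best margin of $\mathcal G$, are

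$$
\lambda_m(P)=\min\{\rho^*_{ab|S}:(a,b,S)\text{ is d-connected},\ |S|\le m\},\qquad
\Lambda_m=\sup_{P\in\mathcal P(\mathcal G)}\lambda_m(P).
$$

Both quantities are nonincreasing in $m$. Condition (A5) for nonPC asks for a faithful $P$ with $\lambda_{m_p}(P)\gtrsim n^{-v}$ for some $v<1/4$. Conditions (C3) and (C5) for nonFCI ask the same at order $q'$. The upper bounds on $\rho^*$ in these conditions follow from (2.2).

## 3 Methodology and Theory

### 3.1 General Distributions in High Dimensions

We begin with a construction that works on every DAG. An *$m$-tree* is a subtree of the skeleton obtained from one vertex by successively attaching at most $m+1$ collider-free paths, each by one of its ends. Let $\ell_m$ be the largest number of vertices of an $m$-tree, and let $A_m$ be the largest number of ancestors of an $m$-tree.

**Theorem 3.1.** *For every DAG with at least one edge and every $m\ge1$,*

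$$
\Lambda_m\ \ge\ A_m^{-4}\,\big\{e\,(1+2\ell_m/m)\big\}^{-m}.
$$

*The bound still holds if the supremum is restricted to faithful distributions in which each variable takes at most $8^{A_m}$ values.*

In the construction, vertices pass random signs to their children. Occasionally a vertex is shut, and then it retains only products of pairs of signs. When all conditioning vertices are shut, they reveal how signs are related without revealing any sign. CdCov is squared before it is averaged over $X_S$, so we pay the probability of this rare event only once.

For the random DAG, we impose the following conditions.

* **(B1)** $1\le d\le(\log p)^{\theta_0}$ for a constant $\theta_0<1$.
* **(B2)** The order $m$ is deterministic and $m\asymp\log p/\log\log p$.

Under (B1), the maximum degree has the order in (B2). The next theorem shows that no distribution improves on the construction by a power of $p$.

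**Theorem 3.2.** *Under (B1) and (B2), w.h.p. $\Lambda_m=d^{-m}\,p^{o(1)}$.*

We now specialize to the orders used by the two algorithms.

**Theorem 3.3.** *The random DAG has the following properties w.h.p.*

1. *If $d=(\log p)^\theta$ with $0\le\theta<1$, then $\Lambda_{m_p}=p^{-\theta/(1-\theta)+o(1)}$.*
2. *If $(\log p)^{1-o(1)}\le d\le p^{1-b}$ for a constant $b>0$, then $\Lambda_{m_p}=p^{-\omega(1)}$.*
3. *If $d=(\log p)^\theta$ with $0<\theta<1$, then $\Lambda_{q'}=p^{-\omega(1)}$.*

**Remark 3.1.** Take $p=\lfloor n^r\rfloor$ with $r>0$, and $d=(\log p)^\theta$ with $0\le\theta<1$. The dimension and sparsity conditions (A3) and (A4) of Chakraborty and Shojaie hold w.h.p. By part 1, conditions (A1) and (A5) can be met w.h.p. if and only if $r\theta/(1-\theta)<1/4$, that is,

$$
\theta<\frac1{1+4r}.
$$

By part 3, the conditions for nonFCI cannot be met for any $\theta\in(0,1)$, even without latent or selection variables.

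### 3.2 Regular Distributions in High Dimensions

The distributions in Theorem 3.1 store a great deal of information in each variable. Conditional independence cannot be tested without some regularity (Shah and Peters, 2020), so it is natural to ask whether tamer distributions can do as well.

Call a Markov distribution *$M$-regular*, where $M\ge 3$, if each variable either takes at most $M$ values or has a conditional Lebesgue density given its parents that is bounded by $M$. Let $\Lambda_m^M$ be the best margin among $M$-regular members of $\mathcal P(\mathcal G)$. Define $\Lambda_m^{\mathrm{cop}}$ in the same way for Gaussian copula distributions, meaning strictly increasing coordinatewise transformations of nonsingular Gaussian vectors.

**Theorem 3.4.** *For every DAG with at least one edge and every $m\ge1$,*

$$
\Lambda_m^{12}\ \ge\ \{16\,(1+A_m/m)\}^{-3m-2}.
$$

*The bound still holds if the supremum is restricted to faithful distributions.*

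**Theorem 3.5.** *Assume (B1) and (B2), and fix $\beta\in(0,1)$. There are constants $c,C>0$ such that the following hold w.h.p.*

1. *$\Lambda_m^{12}\ge\exp\{-Cm(d+\log\log\log p)\}$.*
2. *If $d\ge C\log\log p$ and $\log\log M\le\beta d$, then $\max(\Lambda_m^M,\Lambda_m^{\mathrm{cop}})\le e^{-cdm}$.*

*The same conclusions hold for $m=m_p$.*

**Remark 3.2.** Assume (B1) and $12\le M\le p^{O(1)}$. Theorem 3.5 gives, w.h.p.,

$$
\Lambda^M_{m_p}=\begin{cases}p^{-o(1)}&\text{if } d/\log\log p\to0,\\[2pt] p^{-\omega(1)}&\text{if } d/\log\log p\to\infty.\end{cases}
$$

Thus at bounded mean degree, variables with twelve levels can meet the nonPC conditions for every polynomial dimension.

**Remark 3.3.** Assume (B1) and $d/\log\log p\to\infty$. A polynomial margin is impossible if $\log\log M\le(1-\epsilon)d$. It is attainable if $\log\log M\ge(1+\epsilon)d$, by Theorem 3.1 and Lemma 4.3 below. The number of levels required is therefore $\exp\big(e^{(1+o(1))d}\big)$.

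## 4 Proofs of the Theoretical Results

We first prove two lemmas used in both constructions. Given $S$, say that a vertex $u\notin S$ *feeds* $w$ if there is a directed path from $u$ to $w$, possibly trivial, that meets $S$ at most in $w$.

**Lemma 4.1.** *Let $(a,b,S)$ be d-connected.*

1. *There are distinct vertices $a=w_0,w_1,\dots,w_{k+1}=b$ with $w_1,\dots,w_k\in S$, and distinct vertices $u_0,\dots,u_k\notin S$, such that $u_i$ feeds $w_j$ if and only if $j\in\{i,i+1\}$.*
2. *Some open path from $a$ to $b$ has at most $|S|$ colliders.*

*Proof.* Cut an open path at its colliders, and let $u_0,\dots,u_k$ be the sources of the pieces. Let $w_i$ be the first vertex of $S$ on a directed path from the $i$th collider to $S$. Then $u_i$ feeds $w_i$ and $w_{i+1}$. Choose sequences with this property and with $k$ minimal. If $u_i$ fed any other $w_j$, they could be shortened. This also excludes repetitions, and proves part 1.

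The feeding paths form a walk from $a$ to $b$ with at most $|S|$ colliders, all in $\mathrm{an}(S)$, and with no non-collider in $S$. Take a shortest walk with these properties. Suppose that $v$ occurs twice, and delete the part between the two occurrences.

If $v$ becomes an interior non-collider, one occurrence had an outgoing edge, so $v\notin S$. If $v$ becomes a collider, acyclicity shows that the deleted part, including its ends, contained a collider descending from $v$. Then $v\in\mathrm{an}(S)$ and the number of colliders has not increased. If $v$ becomes an endpoint, there is nothing to check. Each case contradicts minimality, so the walk is a path. ∎

**Lemma 4.2.** *Let $(W_v)$ be finite-valued and Markov to $\mathcal G$, and let $Y_v\in[-1,1]$ be a function of $W_v$. For every $\epsilon>0$, there are one-to-one functions $X_v\in[-1,1]$ of the $W_v$ such that, for all triples,*

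$$
\rho^*_{ab|S}\ge\mathbb E\big[\mathrm{Cov}(Y_a,Y_b\mid W_S)^2\big]-\epsilon.
$$

*Suppose further that $\mathbb E(Y_a\mid W_S)=0$ on an event $\mathcal E\in\sigma(W_S)$, and that $\mathbb E(\chi Y_aY_b\mid\mathcal E)\ge\delta\ge0$ for a function $\chi$ of $W_S$ with $|\chi|\le1$. Then*

$$
\mathbb E\big[\mathrm{Cov}(Y_a,Y_b\mid W_S)^2\big]\ge\mathbb P(\mathcal E)\,\delta^2. \tag{4.1}
$$

*Proof.* Put $X_v=(1-\kappa)Y_v+\kappa f_v(W_v)$, where $f_v$ is an injection into $[-1,1]$. For small $\kappa>0$, $X_v$ determines $W_v$.

By Hoeffding's covariance identity, $\mathrm{Cov}(X_a,X_b\mid X_S)$ is the integral over $[-1,1]^2$ of the covariance in (2.1). The Cauchy–Schwarz inequality gives $\rho^*_{ab|S}\ge\mathbb E[\mathrm{Cov}(X_a,X_b\mid W_S)^2]$. Letting $\kappa\to0$ proves the first claim.

For the second, $\mathbb E[\mathbf 1_{\mathcal E}\,\chi\,\mathrm{Cov}(Y_a,Y_b\mid W_S)]\ge\mathbb P(\mathcal E)\delta$. Another application of Cauchy–Schwarz gives (4.1). ∎

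Copying a bit along one open path and taking parities at its colliders goes back to Geiger and Pearl (1990). The random gates below let a single distribution serve all paths.

**Proof of Theorem 3.1.** Let $t=m/(m+2\ell_m)$. Give each vertex $v$ a uniform sign $\xi_v$, a gate that is shut with probability $t$ and open otherwise, and a uniform index $J_v\in\mathrm{an}(v)$. All these variables are independent. Define

$$
R(v)=\{v\}\cup\bigcup_{u\in\mathrm{pa}(v),\ u\text{ open}}R(u).
$$

The state $W_v$ records:

* $J_v$ and the gates of all ancestors of $v$;
* the products $\xi_u\xi_{u'}$ for all $u,u'\in R(w)$ and $w\in\mathrm{an}(v)$;
* if $v$ is open, the signs $\xi_u$ for $u\in R(v)$.

This state is a function of the parents' states and the variables drawn at $v$, so $(W_v)$ is Markov to $\mathcal G$. It takes at most $A_m4^{A_m}\le8^{A_m}$ values. Put $Y_v=\xi_{J_v}$ if $v$ is open and $J_v\in R(v)$, and $Y_v=0$ otherwise.

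Let $(a,b,S)$ be d-connected with $|S|\le m$. By Lemma 4.1, some open path has colliders $c_1,\dots,c_k$ with $k\le m$. It is an $m$-tree, so it has at most $\ell_m$ vertices. Let $u_0,\dots,u_k$ be the sources of its collider-free pieces. Since $c_i\in\mathrm{an}(S)$, the variable

$$
\chi=\prod_{i=1}^k\xi_{u_{i-1}}\xi_{u_i}\,\mathbf 1\{u_{i-1},u_i\in R(c_i)\}
$$

is a function of $W_S$.

Let $\mathcal E$ be the event that all gates in $S$ are shut. On $\mathcal E$, negating every sign preserves $W_S$ and negates $Y_a$. Hence $\mathbb E(Y_a\mid W_S)=0$ on $\mathcal E$.

Let $\mathcal F$ be the event that $J_a=u_0$, $J_b=u_k$, and all gates on the path other than those of its colliders are open. It is independent of $\mathcal E$, and $\mathbb P(\mathcal F)\ge A_m^{-2}(1-t)^{\ell_m}$.

Given the gates and indices, $\chi Y_aY_b$ is zero or a product of signs, so its conditional mean is nonnegative. On $\mathcal F$ it equals one. We may therefore take $\delta=\mathbb P(\mathcal F)$ in (4.1), which gives the lower bound

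$$
t^mA_m^{-4}(1-t)^{2\ell_m}\ge A_m^{-4}(t/e)^m.
$$

The same argument gives a positive bound for d-connected triples of every order. Taking $\epsilon$ small in Lemma 4.2 thus yields faithful distributions, and completes the proof. ∎

We next record the properties of the random DAG that we need. The description of ancestor sets by a birth process is standard; see Pittel and Tungol (2001). Write $\bar m=\log p/\log(d^{-1}\log p)$.

**Lemma 4.3.** *Under (B1) and (B2), the following hold w.h.p.*

1. *$q=(1+o(1))\bar m$. Moreover, some vertex in the first third of $V$ has at least $\bar m/2$ children in the last third.*
2. *$\ell_m\lesssim\log p+dm$ and $A_m\lesssim e^d(\log p+dm)$. In particular, $\ell_m\le\log^2p$ and $A_m\le e^d\log^2p=p^{o(1)}$.*

*Proof.* Let $k=\lceil\gamma\bar m\rceil$ for a constant $\gamma>0$. A given degree is at least $k$ with probability at most $(ed/k)^k=p^{-\gamma+o(1)}$. A vertex in the first third has $k$ children in the last third with probability at least $(d/(4k))^ke^{-d}=p^{-\gamma+o(1)}$, and these events are independent. Taking $\gamma$ on either side of one proves part 1.

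For part 2, fix $U\subseteq V$. Generate $\mathrm{an}(U)$ by starting from $U$ and scanning the other vertices in decreasing order. This uses no edge inside $U$. When the current set has $k$ members, the next vertex joins with probability at most $1-(1-s)^k$.

Hence $|\mathrm{an}(U)|$ is dominated by a rate-one Yule process started from $|U|$ individuals and run for time $-p\log(1-s)$. That population is a sum of $|U|$ independent geometric variables with mean $\mu=(1-s)^{-p}\le2e^d$. Their generating function equals $2$ at $\zeta=(1-1/(2\mu))^{-1}$, so

$$
\mathbb E\,\zeta^{|\mathrm{an}(U)|}\le2^{|U|}.
$$

Each collider-free path consists of two monotone runs, possibly empty. A run with $i$ edges from a given vertex can be labelled in at most $p^i/i!$ ways. An $m$-tree with $j$ edges has at most $(j+1)^{m+1}\le(m+1)!\,e^{j+1}$ choices of attachment points, and it is present with probability $s^j$. Summing over the initial vertex and the lengths of the $2m+2$ runs gives

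$$
\mathbb E\sum_{m\text{-trees }\Gamma}2^{|\Gamma|}\,\zeta^{|\mathrm{an}(\Gamma)|}
\le4e\,p\,(m+1)!\,\exp\{8e\,d(m+1)\}.
$$

By (B2), $(m+1)!=p^{O(1)}$. Markov's inequality and $\log\zeta\ge1/(2\mu)$ now prove part 2. ∎

To *inspect* a vertex is to reveal all its edges. A *local exploration* inspects vertex 1 and then repeatedly inspects a neighbor of an inspected vertex. Its choices may depend on the revealed edges and on auxiliary randomness.

**Lemma 4.4.** *Under (B1), suppose that a local exploration inspects at most $p^{1/5}$ vertices. Then w.h.p. the ancestors of these vertices induce a tree in the skeleton.*

*Proof.* Continue the exploration by inspecting the remaining ancestors, with a total limit of $T=\lfloor p^{1/4}\rfloor$ inspections. By Lemma 4.3, w.h.p. this limit is not reached.

Call an uninspected vertex *seen* if it has an inspected neighbor. The expected number of seen vertices at any time is at most $Td$. When a vertex is inspected, its edges to uninspected vertices are independent of the past. The probability that some inspection reveals an edge to an already seen vertex is therefore at most $T^2ds=o(1)$. Otherwise each vertex after the first has exactly one previously inspected neighbor, and the induced graph is a tree. ∎

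For the upper bounds we always take $a=1$. Put $\phi_x=\mathbf 1\{X_a\le x\}$ and

$$
\Psi(S)=\int\mathbb E\,\mathrm{Var}(\phi_x\mid X_S)\,dx,\qquad D(b\mid S)=\Psi(S)-\Psi(S\cup\{b\}).
$$

The function $\Psi$ is nonincreasing in $S$, and

$$
D(b\mid S)=\int\mathbb E\big\{\mathbb E(\phi_x\mid X_S,X_b)-\mathbb E(\phi_x\mid X_S)\big\}^2dx. \tag{4.2}
$$

By (2.2), $\mathrm{Var}(\phi_x)\le3e^{-x^2}$ and $\Psi(\emptyset)\le\mathbb E|X_a|\le2$.

**Lemma 4.5.** *Under (2.2), $\rho^*_{ab|S}\le2T\,D(b\mid S)+16e^{-T^2/2}$ for every $T\ge1$.*

*Proof.* By conditional Cauchy–Schwarz, the squared covariance in (2.1) is at most

$$
\mathrm{Var}\{\mathbb E(\phi_x\mid X_S,X_b)\mid X_S\}\cdot\mathrm{Var}(\mathbf 1\{X_b\le y\}\mid X_S).
$$

The second factor is at most $1/4$, so the region $|y|\le T$ contributes at most $2T\,D(b\mid S)$. Both factors are at most $1/4$, and their means are at most $3e^{-x^2}$ and $3e^{-y^2}$. Their product therefore has mean at most $\frac34e^{-(x^2+y^2)/2}$. The region $|y|>T$ contributes at most $6\sqrt{2\pi}\,e^{-T^2/2}$. ∎

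Both upper bounds use a local exploration with $m$ steps and $p^{o(1)}$ inspections. It starts at $z_0=a$. Unless it gets stuck, step $i$ makes one random choice and extends a path through new vertices by

$$
z_{i-1}\to\cdots\to c_i\leftarrow\cdots\leftarrow z_i.
$$

With $S_i=\{c_1,\dots,c_i\}$, the triple $(a,z_m,S_m)$ is d-connected. Call a step *clean* if the ancestors of the vertices inspected before its random choice induce a tree. If a step is clean, so are all earlier steps. The exploration *succeeds* if all steps are completed and clean.

Suppose that it gets stuck with probability $o(1)$. By Lemma 4.4 and Markov's inequality, w.h.p. the graph is such that it succeeds with conditional probability at least $1/2$. Fix such a graph, and let $\mathsf E$ denote expectation over the auxiliary choices alone. These choices do not depend on the distribution. By Lemma 4.5 with $T=\log p$, every $P\in\mathcal P(\mathcal G)$ satisfies

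$$
\lambda_m(P)\le4\log p\cdot\mathsf E\big[D(z_m\mid S_m)\,\mathbf 1\{\text{success}\}\big]+16e^{-(\log p)^2/2}. \tag{4.3}
$$

**Proof of Theorem 3.2.** By Lemma 4.3, $A_m=p^{o(1)}$ and $\ell_m/m\lesssim d\log\log p$. Condition (B2) gives $(\log\log p)^{O(m)}=p^{o(1)}$. The lower bound follows from Theorem 3.1.

For the upper bound, put $K=(\log\log p)^2$. If $d\le K^2$, then $d^{-m}=p^{-o(1)}$, and it suffices that $\Lambda_m$ is bounded by Lemma 4.5. Otherwise let $L=\lfloor d/(2K)\rfloor$. Divide an initial segment of $V$ into consecutive layers $B_0,\dots,B_L$, each of size $\lceil K/s\rceil$.

Step $i$ starts from $y_0=z_{i-1}\in B_0$ and proceeds as follows.

1. For $j=1,\dots,L$, inspect the smallest uninspected child $y_j\in B_j$ of $y_{j-1}$.
2. Choose $J$ uniformly from $\{1,\dots,L\}$ and put $c_i=y_J$.
3. Starting at $c_i$, repeatedly move to and inspect the smallest uninspected parent in the preceding layer. Stop at $z_i\in B_0$.

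There are at most $2mL+1\le\log^2p$ inspections. At each one, the probability of finding no uninspected neighbor in one of the adjacent layers is at most $2(1-s)^{K/s-\log^2p}\le3e^{-K}$. If this never happens, the exploration does not get stuck. For the first move from $c_i$, note that no vertex of $B_{J-1}$ is inspected between the inspection of $y_J$ and that move. Hence (4.3) applies.

Consider a clean step $i$, and write $S=S_{i-1}$. Let $z^{(j)}$ be the endpoint obtained if $J=j$, when it exists. It is an ancestor of $y_j$, so it belongs to the tree. Deleting the edge $y_{j-1}\to y_j$ separates $y_j$ and $z^{(j)}$ from $\{a\}\cup S$. Thus $X_a$ is independent of $(X_{y_j},X_{z^{(j)}})$ given $(X_S,X_{y_{j-1}})$. It follows that

$$
\Psi(S\cup\{y_j,z^{(j)}\})\ge\Psi(S\cup\{y_{j-1}\}),
$$

and therefore

$$
D(z^{(j)}\mid S\cup\{y_j\})\le\Psi(S\cup\{y_j\})-\Psi(S\cup\{y_{j-1}\}).
$$

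The right side is nonnegative even when $z^{(j)}$ does not exist. Its sum over $j$ telescopes to

$$
\Psi(S\cup\{y_L\})-\Psi(S\cup\{z_{i-1}\})\le D(z_{i-1}\mid S).
$$

Let $D_i=D(z_i\mid S_i)$ if step $i$ is completed and clean, and $D_i=0$ otherwise. We have shown that $\mathsf ED_i\le\mathsf ED_{i-1}/L$, where $D_0=\Psi(\emptyset)\le2$. So $\mathsf ED_m\le2L^{-m}=d^{-m}p^{o(1)}$, and (4.3) completes the proof. ∎

**Proof of Theorem 3.3.** If $d=(\log p)^\theta$, then $d^{\bar m}=p^{\theta/(1-\theta)}$. By Lemma 4.3, w.h.p. $m_p$ lies between $(1-\epsilon)\bar m$ and $(1+\epsilon)\bar m$. Theorem 3.2 and monotonicity in $m$ prove part 1.

For part 2, fix $\theta\in(0,1)$. The first $p'=\lfloor(\log p)^\theta/s\rfloor$ vertices form an ancestral set, and $p^b\le p'\le p$ for large $p$. They induce a random DAG with mean degree $(\log p')^{\theta+o(1)}$ and maximum degree at most $q$. Restricting any distribution to this set and arguing as in part 1 gives

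$$
\Lambda_{m_p}\le p^{-b\theta/(1-\theta)+o(1)}.
$$

Since $\theta$ may be arbitrarily close to one, part 2 follows.

For part 3, take a vertex $u$ in the first third with $\lceil\bar m/2\rceil$ children in the last third. Edges from the middle third to these children are independent of this choice. The number of middle vertices with such an edge is binomial with mean of order $d\bar m$.

Each of these vertices forms a v-structure or a triangle with $u$ and a child of $u$. So w.h.p. $q'\gtrsim d\bar m$, which exceeds $k\bar m$ for every fixed $k$. Theorem 3.2 gives $\Lambda_{q'}\le p^{-k\theta/(1-\theta)+o(1)}$ for every $k$. ∎

**Proof of Theorem 3.4.** Put $B=1+A_m/m$. Each vertex independently draws a uniform sign $\xi_v$ and a gate that is shut with probability $1/(2B)$. Independently of these, it speaks on channel 0 with probability $1/(4B)$, speaks on channel 1 with the same probability, and is otherwise silent.

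Define $\alpha_v^j=\xi_v$ if $v$ speaks on channel $j$. Otherwise let $\alpha_v^j$ be the first nonzero value $\alpha_u^j$ among its open parents, or zero if there is none. The state $W_v$ records the gate, together with the pair $(\alpha_v^0,\alpha_v^1)$ if the gate is open and only the product $\alpha_v^0\alpha_v^1$ if it is shut. There are $9+3=12$ states, and $(W_v)$ is Markov to $\mathcal G$. Put $Y_v=(\alpha_v^0+\alpha_v^1)/2$ at open vertices and $Y_v=0$ at shut ones.

For a d-connected triple with $|S|\le m$, take the vertices $w_i,u_i$ of Lemma 4.1. Consecutive $w_i$ have a common ancestor, so they are joined by a collider-free path. Attach these paths in turn, each from its last vertex in the current tree. This shows that all $w_i$ lie in one $m$-tree. Hence $U=\mathrm{an}(\{w_0,\dots,w_{k+1}\})$ has at most $A_m\le mB$ vertices.

Let $\mathcal E$ be the event that all gates in $S$ are shut. As before, negating all signs shows that $\mathbb E(Y_a\mid W_S)=0$ on $\mathcal E$. Let $\mathcal F$ be the event that all gates in $U\setminus S$ are open, each $u_i$ speaks on channel $i\bmod2$, and the rest of $U$ is silent. It is independent of $\mathcal E$. Since $(1-1/(2B))^B\ge1/2$,

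$$
\mathbb P(\mathcal F)\ge(4B)^{-m-1}4^{-m}=4(16B)^{-m-1}.
$$

Put $\chi=\prod_{i=1}^k\alpha^0_{w_i}\alpha^1_{w_i}$. On $\mathcal E\cap\mathcal F$, each $w_j$ receives exactly the signs of the $u_i$ that feed it, and two such signs arrive on different channels. Thus $\chi Y_aY_b=1/4$ on this event.

Given any gates and speakers, $\chi Y_aY_b$ is a nonnegative combination of products of signs, so it has nonnegative mean. Taking $\delta=\mathbb P(\mathcal F)/4$ in (4.1) gives

$$
(2B)^{-m}(16B)^{-2m-2}\ge(16B)^{-3m-2}.
$$

Lemma 4.2 proves the bound. Faithfulness follows as in Theorem 3.1. ∎

The last lemma says that a regular variable carries little information about most members of a large independent family. The entropy argument is of the kind used by Raz (1998) and Impagliazzo et al. (2014).

**Lemma 4.6.** *Let $Z,R_1,\dots,R_N$ be mutually independent. Let $Y$ satisfy $\mathbb Ee^{Y^2}\le3$. Suppose that $Y$ takes at most $M$ values, or has a conditional Lebesgue density given $(Z,R_1,\dots,R_N)$ bounded by $M$. Put $W=(Z,Y)$. If $|g|\le1$, $\mathbb Eg=0$ and $0<\epsilon\le1$, then*

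$$
\frac1N\sum_{j=1}^N\mathbb E\big|\mathbb E(g\mid W,R_j)-\mathbb E(g\mid W)\big|
\le(\mathbb E|g|+\epsilon)\sqrt{\frac{8\log(24M/\epsilon^2)}N}.
$$

*Proof.* We may assume that $\Delta=\mathbb E|g|>0$. Let $\nu$ be uniform on the values of $Y$ in the first case, and have density $e^{-y^2}/\sqrt\pi$ in the second. The conditional density of $Y$ with respect to $\nu$ is at most $2Me^{y^2}$.

Let $f$ be the positive or negative part of $g$, so that $\mu=\mathbb Ef=\Delta/2$. Let $Q$ and $Q'$ be the laws of $(W,R_1,\dots,R_N)$ after reweighting by $f/\mu$ and by $\mathbb E(f\mid W)/\mu$, respectively. They have the same $W$-marginal, and

$$
\mathbb E\big|\mathbb E(f\mid W,R_j)-\mathbb E(f\mid W)\big|=\mu\,\|Q_{W,R_j}-Q'_{W,R_j}\|_1. \tag{4.4}
$$

Both weights are at most $1/\mu$. By Jensen's inequality, $\mathbb E_QY^2\le\log(3/\mu)$. The chain rule for relative entropy and its superadditivity against a product measure give

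$$
\sum_j\mathrm{KL}(Q_{W,R_j}\,\|\,Q_W\otimes P_{R_j})
\le\mathrm{KL}\Big(Q\,\Big\|\,P_Z\otimes\nu\otimes\bigotimes_jP_{R_j}\Big)
\le\log\frac{2M}{\mu}+\mathbb E_QY^2\le\log\frac{24M}{\Delta^2}.
$$

The same bound holds for $Q'$. Apply the triangle inequality in (4.4) through $Q_W\otimes P_{R_j}$, followed by Pinsker's inequality and Cauchy–Schwarz. Adding the two parts of $g$ bounds the required average by $\Delta\sqrt{8\log(24M/\Delta^2)/N}$. This expression increases on $0<\Delta\le1$. Treating $\Delta\le\epsilon$ and $\Delta>\epsilon$ separately proves the lemma. ∎

**Proof of Theorem 3.5.** Lemma 4.3 gives $1+A_m/m\lesssim e^{2d}\log\log p$. Part 1 follows from Theorem 3.4.

For part 2, put $\gamma=(1-\beta)/4$ and $N=\lceil e^{(1-2\gamma)d}\rceil$. Call the last $\lceil\gamma p\rceil$ vertices late and the others early. Step $i$ of the exploration is as follows.

1. Inspect the smallest uninspected late child $c_i$ of $z_{i-1}$.
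2. Scan the uninspected early vertices in decreasing order. Collect and inspect each parent of $c_i$ or of a vertex already collected in this step. Stop after collecting $N$ vertices.
3. Group the collected vertices by their directed distance to $c_i$ through collected vertices. Let $\mathcal R_i$ be the first group of largest size, and choose $z_i$ uniformly from $\mathcal R_i$.

On the event of Lemma 4.3, $|\mathcal R_i|\ge N/\log^2p$. The total number of inspections is $p^{o(1)}$.

We first bound the probability of getting stuck. Put $\sigma=-\log(1-s)$. The number of candidates scanned to collect $N$ vertices has the law of $\sum_{k=1}^N\lceil E_k/(k\sigma)\rceil$, with independent standard exponential $E_k$. The sum $\sum_{k\le N}E_k/k$ has the law of the maximum of $N$ such variables. A scan therefore fails with probability at most

$$
N(1-s)^{(1-\gamma)p-p^{o(1)}}\lesssim e^{-\gamma d}.
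$$

The choice of $z_i$ does not use its edges to uninspected late vertices. So it lacks a child for the next step with probability $O(e^{-\gamma d})$, and the same holds for $z_0$. For $C$ large enough, $me^{-\gamma d}\to0$, and (4.3) applies.

Consider a clean step $i$, and write

$$
Z=X_{S_{i-1}},\qquad U=X_{z_{i-1}},\qquad Y=X_{c_i},\qquad R=(X_z)_{z\in\mathcal R_i}.
$$

The tree gives three facts.

* The path between two members of $\mathcal R_i$ has a collider. The path from any member to $\{a,z_{i-1}\}\cup S_{i-1}$ has the collider $c_i$. Hence the coordinates of $R$ and the vector $(X_a,U,Z)$ are mutually independent.
* Paths from $a$ to $\{c_i\}\cup\mathcal R_i$ use the edge $z_{i-1}\to c_i$. Hence $X_a$ is independent of $(Y,R)$ given $(Z,U)$.
* No member of $S_{i-1}\cup\mathcal R_i$ descends from $c_i$. Hence the law of $Y$ given $(Z,R)$ is a mixture of its laws given its parents.

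*Regular distributions.* Fix $x$. If step $i$ is completed and clean, put

$$
\Delta_i=\mathbb E\big|\mathbb E(\phi_x\mid X_{S_i},X_{z_i})-\mathbb E(\phi_x\mid X_{S_i})\big|.
$$

Otherwise put $\Delta_i=0$. The same formula defines $\Delta_0\le1$.

Apply Lemma 4.6 with $g=\mathbb E(\phi_x\mid Z,U)-\mathbb E(\phi_x\mid Z)$ and $\epsilon=e^{-dm}$. The first and third facts verify its hypotheses. The second shows that its summands are the possible values of $\Delta_i$. Thus

$$
\mathsf E\Delta_i\le\eta\,(\mathsf E\Delta_{i-1}+\epsilon),\qquad
\eta^2=\frac{8\log^2p\,(e^{\beta d}+2dm+4)}N.
$$

Since $N\ge e^{(\beta+2\gamma)d}$ and $d\ge C\log\log p$, we have $\eta^2\le e^{-\gamma d}\le1/4$ for large $C$ and $p$. Iteration gives $\mathsf E\Delta_m\le\eta^m+\epsilon\le2e^{-\gamma dm/2}$.

On success, the integrand in (4.2) is at most $\min(\Delta_m,3e^{-x^2})$. Therefore

$$
\mathsf E\big[D(z_m\mid S_m)\mathbf 1\{\text{success}\}\big]
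\le\int\min\big(2e^{-\gamma dm/2},3e^{-x^2}\big)\,dx\lesssim e^{-\gamma dm/4}.
$$

Since $dm=o(\log^2p)$, inequality (4.3) proves the bound on $\Lambda_m^M$.

*Gaussian copula distributions.* Work with the underlying Gaussian vector, whose coordinates generate the same $\sigma$-fields. Let $\tau_i$ be the partial correlation of $a$ and $z_i$ given $S_i$. Set it to zero unless step $i$ is completed and clean, and put $\tau_0=1$.

In a clean step, let $\omega_0$ and $\omega_z$ be the squared conditional correlations, given $Z$, of $Y$ with $U$ and with $X_z$. By the first fact and Bessel's inequality, $\omega_0+\sum_{z\in\mathcal R_i}\omega_z\le1$. If $z_i=z$, the second fact and the recursion for partial correlations give

$$
\tau_i^2=\frac{\tau_{i-1}^2\,\omega_0\,\omega_z}{(1-\tau_{i-1}^2\omega_0)(1-\omega_z)}
\le\tau_{i-1}^2\,\frac{\omega_z}{1-\omega_0}.
$$

The sum over $z\in\mathcal R_i$ is at most $\tau_{i-1}^2$. Hence $\mathsf E\tau_m^2\le(\log^2p/N)^m\le e^{-\gamma dm}$.

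The maximal correlation of a bivariate Gaussian vector equals its absolute correlation (Gebelein, 1941). Applying this conditionally in (4.2) gives $D(z_m\mid S_m)\le\tau_m^2\Psi(\emptyset)\le2\tau_m^2$ on success. Inequality (4.3) proves the bound on $\Lambda_m^{\mathrm{cop}}$.

Finally, the statements for $m=m_p$ follow from Lemma 4.3 and monotonicity in $m$. ∎

## 5 Discussion

On the random DAG model, the faithfulness condition for nonPC limits the degree far more than its sparsity condition does. For $p\ge n$, it requires a mean degree below $(\log p)^{1/5}$. Among Gaussian copula distributions, or those with polynomially bounded conditional densities, it already fails when the mean degree grows faster than $\log\log p$. The Gaussian proof bounds partial correlations directly. It therefore applies to the strong faithfulness condition of Kalisch and Bühlmann (2007) for every choice of edge weights, even when that condition is restricted to order $m_p$.

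Our results concern the hypotheses of the consistency theorems. We do not use those theorems, and we do not claim that a kernel estimator performs well on the distributions constructed here. Nor do the upper bounds show that the PC algorithm fails. The weak dependences we find lie along paths with many colliders, while the algorithm needs only a restricted set of triples (Uhler et al., 2013). A guarantee meant to cover random DAGs of polynomially growing degree should be stated under such a restricted condition.

Two questions remain. We have not found the constant in the exponent of Theorem 3.5, or its behavior when $d$ is a small multiple of $\log\log p$. We have also not shown that smooth distributions attain the lower bound that twelve-level variables do.
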